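\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\CoV}{\operatorname{CoV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BR}{\mathcal{B}_R}

\title{One layer formula: a short proof of the sharp asymptotics\\ of instanton-based importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

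\begin{document}
\maketitle

\begin{abstract}
Li, Reimann, Schorlepp, and Stadler recently determined how three importance samplers for Gaussian rare events behave as the noise strength $\ve$ tends to zero. The coefficient of variation has order $\ve^{-1/4}$ for a mean shift. After suitable truncations, it is bounded with a control variate and has order $\ve^{1/4}$ for a curvature-corrected proposal. They also expanded the associated Kullback--Leibler divergences. We give a simpler proof of these results, with the same constants and no additional hypotheses. Two inequalities, valid at any distance from the most likely point of the event, yield one formula for integrals over the event. Each result then follows by substituting test functions. We do not solve for the event boundary, and we need no separate tail estimates. For the curvature-corrected proposal, the remainders improve from $o(\sqrt\ve)$ to $O(\ve)$.
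\end{abstract}

\section{Introduction}
Importance sampling estimates a small probability by drawing from a proposal under which the event is common, and reweighting the draws. For small Gaussian noise, good proposals are built around the \emph{instanton}, the point of the event closest to the origin. The number of draws they require can be measured by the coefficient of variation (CoV) of the weights, or by the Kullback--Leibler (KL) divergence between the conditional law and the proposal~\cite{CD}.

Li, Reimann, Schorlepp, and Stadler~\cite{LRSS} found sharp asymptotics of both quantities for a family of instanton-based importance samplers (IBIS). Their \emph{vanilla} sampler moves the mean to the instanton and can be combined with a control variate. Their \emph{pecan} sampler follows the quadratic approximation of the event boundary. The purpose of this paper is to derive their asymptotics from a single estimate.

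\subsection{Motivating example: a cubic boundary}
Let $\eta\sim\mathcal N(0,\ve\Id_2)$ and consider the event $\eta_2\ge1+\eta_1^3/2$, whose instanton is $(0,1)$. In the coordinates $\eta=(\sqrt\ve u,1+\ve t)$, the conditional density is proportional to
\[
e^{-t-u^2/2}\,e^{-\ve t^2/2}\quad\text{on}\quad\{t\ge\sqrt\ve\,u^3/2\}.
\]
This set is the half-plane $t\ge0$ with a thin layer added for $u<0$ and removed for $u>0$. One expects that, up to $O(\ve)$, the density may be replaced by $e^{-t-u^2/2}$ on the half-plane and by $e^{-u^2/2}$ on the layer. Proposition~\ref{prop:layer} proves this for general events. It allows discontinuous, $\ve$-dependent test functions, so the importance weights themselves can be inserted.

\subsection{Main result and contributions}
The main result of~\cite{LRSS} consists of Propositions 3.1, 3.3, and 3.4 there (the three CoV regimes) and Propositions 4.3 and 4.5 (the KL divergences). We prove all five, as Propositions~\ref{prop:van}--\ref{prop:pec}, \ref{prop:klvan}, and~\ref{prop:klpec}.

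The original proof constructs the exact boundary as a graph, with two error bounds on a growing tangential region. It then estimates the integrals for each sampler separately. This involves inner and outer regions, Gaussian envelopes for the remainders, exponential bounds for the truncations and, for the pecan divergence, a further split at the scale $\ve^{-1/8}$.

We instead measure every error by one function $\Lambda$, the normal distance to the quadratic boundary plus the squared tangential distance to the instanton. The cubic approximation of the event errs by at most a multiple of $\ve\Lambda^2$, and the density on the event decays exponentially in $\Lambda$. Both bounds hold globally, and by scaling they need only be checked at $\ve=1$. Every subsequent remainder is polynomial in $\Lambda$, and so is absorbed by the same exponential.

\subsection{Related literature}
The statements and their constants are due to~\cite{LRSS}. So are the use of the odd cubic boundary term in this problem and the insight that the region between the true and quadratic boundaries governs the residual variance. Like that paper, we start from Taylor's theorem and compactness. Our contribution is the global form of the estimates and the resulting common proof.

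The asymptotics of the probability itself are classical~\cite{BH,Br}, and bounding the phase from below is a standard device in Laplace's method. Gaussian--exponential proposals go back to~\cite{MBD}. The corresponding approximation of the conditional law is proved in~\cite{La} for flat boundaries, and in total variation for curved boundaries in~\cite{KK}. The latter error has order $\sqrt\ve$, which is the order of the term that we must identify. Concurrently with~\cite{LRSS}, Wang, Katsevich, and Tong~\cite{WKT} introduced essentially the pecan proposal and proved non-asymptotic error bounds that track the dimension. They also use the factorization~\eqref{eq:tilt} for $k=1$.

For an interior minimum, a cubic correction is known to gain one order in total variation~\cite{DPS,Ka}, and cubic terms drive the small-noise variance of weighted samplers~\cite{GLM}. Our formula is a boundary counterpart of such corrections. No result from these papers is used in the proofs.

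\subsection{Organization}
Section~\ref{sec:setup} gives the setting, the layer formula, and the samplers. The CoV and KL asymptotics are stated in Sections~\ref{sec:cov} and~\ref{sec:kl}, and Section~\ref{sec:disc} discusses the scope of the argument. Appendices~\ref{app:cov} and~\ref{app:kl} contain the proofs.

\section{Problem formulation and estimators}\label{sec:setup}
Constants implied by $\lesssim$ and $O(\cdot)$ may depend on all fixed data, but not on $\ve$ or on the point considered. We write $x_\pm=\max\{\pm x,0\}$, and $\ve$ is sufficiently small unless stated otherwise.

\subsection{Small-noise problem and the layer formula}
Fix $F:\R^N\to\R$ and $z>F(0)$. Let $\pi_\ve=\mathcal N(0,\ve\Id_N)$ and $P_\ve=\pi_\ve(F\ge z)$, and let $\pi_{\ve,z}$ be $\pi_\ve$ conditioned on $\{F\ge z\}$. The following two assumptions are those of~\cite{LRSS}.

\begin{assumption}\label{as:1}
The map $F$ is $C^3$ with locally Lipschitz third derivative. The set $\{F\ge z\}$ has a unique point $\eta_z$ closest to $0$, and $\nabla F(\eta_z)\neq0$. Thus $F(\eta_z)=z$ and $\eta_z=\lambda\nabla F(\eta_z)$ with $\lambda>0$. The restriction $H$ of the form $\nabla^2F(\eta_z)$ to $\eta_z^\perp$ satisfies $\Id-\lambda H\succ0$.
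\end{assumption}

\begin{assumption}\label{as:2}
Assumption~\ref{as:1} holds, $\eta_z$ is also the unique point of $\{F\ge z\}$ closest to $-\eta_z$, and $\Id-2\lambda H\succ0$.
\end{assumption}

Put $r=|\eta_z|$, $e_z=\eta_z/r$, and $G_k=\Id-k\lambda H$ for real $k\ge0$. If $G_k\succ0$, let $\gamma_k$ be the density of $\mathcal N(0,G_k^{-1})$ on $\eta_z^\perp$, let $\E_k$ denote expectation over $u\sim\gamma_k$, and set $C_k=r^{-1}(\det G_k)^{-1/2}$. Define a linear, a quadratic, and a cubic form on $\eta_z^\perp$ by
\[
L(u)=\tfrac\lambda r\nabla^2F(\eta_z)[e_z,u],\quad
b(u)=-\tfrac\lambda2\,u\cdot Hu,\quad
c(u)=-b(u)L(u)-\tfrac\lambda6\nabla^3F(\eta_z)[u,u,u].
\]
We use the global coordinates $(t,u)\in\R\times\eta_z^\perp$ given by
\[
\eta=\eta_z+\frac{\ve s}{r}\,e_z+\sqrt\ve\,u,\qquad s=t+b(u),
\]
and abbreviate
\[
\Lambda=|t|+|u|^2,\qquad h=e^{-\ve s^2/(2r^2)},\qquad n=\sqrt{2\pi/\ve}.
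\]
Note that $|s|\lesssim\Lambda$ and $|c|\lesssim\Lambda^{3/2}$. Since $kb(u)+\frac12|u|^2=\frac12u\cdot G_ku$,
\begin{equation}\label{eq:tilt}
r^{-1}e^{-ks}\gamma_0(u)=C_k\,e^{-kt}\gamma_k(u).
\end{equation}
Let $A=\{(t,u):F(\eta)\ge z\}$ be the event, let $B=\{t\ge\sqrt\ve\,c(u)\}$ be its cubic approximation, and put $S=A\cup B\cup\{t\ge0\}$. The integrals that we need are
\[
\langle\psi\rangle_k=\int_A\psi\,h\,e^{-kt}\gamma_k(u)\dd t\dd u.
\]
For example, the density of $\pi_\ve$ in these coordinates is $(rn)^{-1}e^{-r^2/(2\ve)}he^{-s}\gamma_0$, so
\begin{equation}\label{eq:target}
P_\ve=n^{-1}e^{-r^2/(2\ve)}C_1\langle1\rangle_1,\qquad
\E_{\pi_{\ve,z}}[\psi]=\langle\psi\rangle_1/\langle1\rangle_1.
\end{equation}
Call a measurable function $\psi(t,u)$, which may depend on $\ve$, \emph{tame} if $|\psi|\lesssim(1+\Lambda)^\nu$ on $S$ for some fixed $\nu\ge0$.

\begin{proposition}[Layer formula]\label{prop:layer}
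Let $k=1$ under Assumption~\ref{as:1}, or $k=2$ under Assumption~\ref{as:2}. For tame $\psi$,
\begin{equation}\label{eq:layer}
\langle\psi\rangle_k=\E_k\bigg[\int_0^\infty\psi\,e^{-kt}\dd t-\int_0^{\sqrt\ve\,c(u)}\psi\dd t\bigg]+O(\ve),
\end{equation}
where the second integral is oriented.
\end{proposition}

Because $c$ is odd, it follows that
\begin{equation}\label{eq:mass}
\langle1\rangle_k=\tfrac1k+O(\ve),\qquad
\langle\ind_{t\ge0}\rangle_k=\tfrac1k-\tfrac12\sqrt\ve\,\E_k|c|+O(\ve).
\end{equation}
Moreover, $\langle\psi\rangle_k=O(1)$ for every tame $\psi$. A function that is $\ve$ times a tame one therefore contributes $O(\ve)$, and we call it \emph{negligible}. The examples we need are
\begin{equation}\label{eq:negl}
0\le1-h\le\frac{\ve s^2}{2r^2}\qquad\text{and}\qquad
\ind_{|\ve s|>\delta}\le\frac{\ve|s|}{\delta}\quad(\delta>0\text{ fixed}).
\end{equation}

\subsection{The samplers}
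\emph{Vanilla IBIS} draws from $\mu_\ve=\mathcal N(\eta_z,\ve\Id_N)$, whose density in $(t,u)$ is $h\gamma_0/(rn)$. Its weight and its control variable are
\[
X=n\,e^{-s}\ind_A,\qquad Y=n\,e^{-s}h^{-1}\ind_{t\ge0}.
\]

\emph{Pecan IBIS} depends on a number $\alpha>0$ and a probability density $g$ on $(0,\infty)$. It draws $u\sim\gamma_1$ and an independent $t$. With probability $1-\alpha\sqrt\ve$, this $t$ is standard exponential; otherwise $t=-\sqrt\ve x$ with $x\sim g$. The proposal $\mu_\ve$ thus has density $e^{-t}\gamma_1(u)/j(t)$, where
\begin{equation}\label{eq:j}
j(t)=\frac1{1-\alpha\sqrt\ve}\quad(t\ge0),\qquad
j(-\sqrt\ve x)=\frac{e^{\sqrt\ve x}}{\alpha g(x)}\quad(x>0).
\end{equation}
Its weight is $J=hj\ind_A$.

The estimators of $P_\ve$ are deterministic multiples of $X$ and $J$, and such factors do not affect $\CoV(Z)=\sqrt{\Var Z}/\E Z$.

\begin{remark}[Comparison of notation]
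In~\cite{LRSS}, $C_k$ is written $C_{\rm SORM}(z,k\lambda_z)$. For the vanilla sampler, the normal coordinate there is $s/r$, with $\tau=b/r$ and $c_3=c/r$. For the pecan sampler, the tangential coordinate is $G_1^{1/2}u$, with $c_3(G_1^{1/2}u)=c(u)$. The random variables $X$, $Y$, and $J$ are the same.
\end{remark}

\section{Coefficients of variation of the samplers}\label{sec:cov}

\subsection{Vanilla IBIS}
The first result is the case $\psi=1$ of the layer formula.

\begin{proposition}[Diverging CoV]\label{prop:van}
Under Assumption~\ref{as:1}, $\E X=C_1+O(\ve)$. Under Assumption~\ref{as:2}, $\Var X\sim\E X^2\sim nC_2/2$, and hence
\[
\CoV(X)\sim\Big(\frac{2\pi}\ve\Big)^{1/4}\frac{\sqrt{C_2/2}}{C_1}.
\]
\end{proposition}

\subsection{Vanilla IBIS with a control variate}
Since $Y$ has infinite variance, we truncate as in~\cite{LRSS}. Fix $a\in(0,2)$ with $G_{2+a/2}\succ0$, and put $X_a=X\ind_{|\ve s|\le ar^2}$ and $Y_a=Y\ind_{|\ve s|\le ar^2}$. Let
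\[
X_a^{\rm CV}=X_a+\beta\,(Y_a-\E Y_a),\qquad\beta=-\cov(X_a,Y_a)/\Var Y_a.
\]

\begin{proposition}[Bounded CoV]\label{prop:cv}
Under Assumption~\ref{as:2}, $\beta=-1+O(\sqrt\ve)$. With $C_{\rm CV}=2\,\E_2|c|$,
\[
\frac{\Var X_a^{\rm CV}}{\Var X_a}=C_{\rm CV}\sqrt\ve+O(\ve),\qquad
\CoV(X_a^{\rm CV})\longrightarrow\Big(\frac\pi2\Big)^{1/4}\frac{\sqrt{C_{\rm CV}C_2}}{C_1}.
\]
\end{proposition}

As $\gamma_2\propto e^{-2b}\gamma_0$, we have $C_{\rm CV}=2\,\E_0[e^{-2b}|c|]/\E_0[e^{-2b}]$, which is the form given in~\cite{LRSS}.

\subsection{Pecan IBIS}
Fix $R>0$ and let $\BR=\{u:u\cdot G_1u\le R^2\}$. A subscript $R$ indicates conditioning the pecan proposal on $u\in\BR$. Fix $\omega>0$, put $J_\omega=J\ind_{|\ve s|\le\omega}$, and suppose that
\begin{align}
&F(\eta_z-xe_z/r)<z\quad\text{for }0<x\le\omega,\label{eq:omega}\\
&\inf_{(0,x_0)}g>0\quad\text{for some }x_0>\max_{\BR}|c|.\label{eq:g}
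\end{align}
Condition~\eqref{eq:omega} holds for every $\omega\le2r^2$, because $\eta_z$ is the only point of the event with $|\eta|\le r$. It also holds for every cutoff admitted in~\cite{LRSS}, within which the event lies on one side of a graph. Condition~\eqref{eq:g} follows from the hypothesis made there that $g$ is continuous and positive throughout the range $[0,\max_{\BR}|c|]$ of $c_-$.\footnote{Continuity at the right endpoint is two-sided. The proof in~\cite{LRSS} also evaluates $1/g$ slightly beyond this point.}

\begin{proposition}[Vanishing CoV]\label{prop:pec}
Suppose that Assumption~\ref{as:1}, \eqref{eq:omega}, and~\eqref{eq:g} hold, and set
\[
m_R=\E_R[c_-],\qquad D_g=\E_R\int_0^{c_-}\frac{\mathrm dx}{g(x)},\qquad
\kappa=\alpha+\frac{D_g}\alpha-m_R.
\]
Then $\kappa\ge\alpha/2$, $\E_RJ_\omega=1+O(\ve)$, and $\Var_RJ_\omega=\kappa\sqrt\ve+O(\ve)$. Hence $\CoV_R(J_\omega)\sim\sqrt\kappa\,\ve^{1/4}$.
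\end{proposition}

\section{Kullback--Leibler divergences of the samplers}\label{sec:kl}
Write $\rho=\mathrm d\pi_{\ve,z}/\mathrm d\mu_\ve$. The sample-size criterion of~\cite{CD} depends on the mean of $\log\rho$ under $\pi_{\ve,z}$, which is $\KL(\pi_{\ve,z}\|\mu_\ve)$, and on its concentration. We therefore give the variance as well. Nothing is truncated in this section.

\subsection{Vanilla IBIS}
Here the test functions are $s$ and $s^2$.

\begin{proposition}[Logarithmic divergence]\label{prop:klvan}
Under Assumption~\ref{as:1}, with $M=\lambda HG_1^{-1}$,
\begin{align*}
\KL(\pi_{\ve,z}\|\mu_\ve)&=\tfrac12\log(2\pi/\ve)-\log C_1+\tfrac12\tr M-1+O(\ve),\\
\Var_{\pi_{\ve,z}}(\log\rho)&=1+\tfrac12\tr(M^2)+O(\ve).
\end{align*}
\end{proposition}

\subsection{Pecan IBIS}
Here the test functions are $\log j$ and $(\log j)^2$.

\begin{proposition}[Vanishing divergence]\label{prop:klpec}
Suppose that Assumption~\ref{as:1} holds and that $|\log g(x)|\lesssim(1+x)^p$ on $(0,\infty)$ for some $p\ge0$. With $\ell(x)=-\log(\alpha g(x))$,
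\begin{align*}
\KL(\pi_{\ve,z}\|\mu_\ve)&=\sqrt\ve\,\Big(\alpha+\E_1\int_0^{c_-}\ell(x)\dd x\Big)+O(\ve),\\
\Var_{\pi_{\ve,z}}(\log\rho)&=\sqrt\ve\;\E_1\int_0^{c_-}\ell(x)^2\dd x+O(\ve).
\end{align*}
\end{proposition}

Both coefficients are finite because $\ell$ grows at most polynomially. In the notation of~\cite{LRSS}, the first is $\alpha+\widetilde D_g-m_1\log\alpha$.

\section{Discussion and outlook}\label{sec:disc}
Formula~\eqref{eq:layer} shows why the five results belong together. For the test functions $1$, $s$, and $s^2$, the added and removed parts of the layer cancel, and only the quadratic approximation is visible. For $\ind_{t\ge0}$, $j$, and $\log j$, which distinguish the two sides of $t=0$, the cancellation fails and leaves a term of order $\sqrt\ve$.

As in~\cite{LRSS}, the dimension $N$ and the radius $R$ are fixed, and we have not tracked how the constants depend on them. A quantitative version of Lemma~\ref{lem:geo} might connect these sharp constants with the non-asymptotic bounds of~\cite{WKT}.

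\begin{thebibliography}{99}
\bibitem{BH} N.~Bleistein and R.~A. Handelsman, \emph{Asymptotic Expansions of Integrals}, Holt, Rinehart and Winston, 1975.
\bibitem{Br} K.~Breitung, \emph{Asymptotic approximations for multinormal integrals}, J. Eng. Mech., 110 (1984), pp.~357--366.
\bibitem{CD} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab., 28 (2018), pp.~1099--1135.
\bibitem{DPS} D.~Durante, F.~Pozza, and B.~Szabo, \emph{Skewed Bernstein--von Mises theorem and skew-modal approximations}, arXiv:2301.03038.
\bibitem{GLM} J.~Goodman, K.~K. Lin, and M.~Morzfeld, \emph{Small-noise analysis and symmetrization of implicit Monte Carlo samplers}, arXiv:1410.6151.
\bibitem{Ka} A.~Katsevich, \emph{The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction}, arXiv:2306.07262.
\bibitem{KK} A.~Katsevich and A.~Katsevich, \emph{Asymptotic analysis of rare events in high dimensions}, arXiv:2511.13559.
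\bibitem{La} T.~M. {\L}api\'nski, \emph{Multivariate Laplace's approximation with estimated error and application to limit theorems}, arXiv:1502.03266.
\bibitem{LRSS} M.~Li, H.~Reimann, T.~Schorlepp, and G.~Stadler, \emph{Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events}, arXiv:2610.27434.
\bibitem{MBD} M.~A. Maes, K.~Breitung, and D.~J. Dupuis, \emph{Asymptotic importance sampling}, Struct. Saf., 12 (1993), pp.~167--186.
\bibitem{WKT} Q.~Wang, A.~Katsevich, and S.~Tong, \emph{Geometry-informed importance sampling for rare events}, arXiv:2610.27442.
\end{thebibliography}

\appendix

\section{Proofs of the layer formula and the CoV asymptotics}\label{app:cov}

\subsection{The layer formula}
Let $k$ be as in Proposition~\ref{prop:layer}. Then $he^{-kt}\gamma_k=\gamma_k(0)\,e^{-\Phi}$, where
\begin{equation}\label{eq:phi}
\Phi=kt+\tfrac12u\cdot G_ku+\frac{\ve s^2}{2r^2}
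=\frac{|\eta+(k-1)\eta_z|^2-k^2r^2}{2\ve}.
\end{equation}

\begin{lemma}[Two global inequalities]\label{lem:geo}
Uniformly in $\ve>0$,
\[
\text{\rm(i)}\quad|t-\sqrt\ve\,c(u)|\lesssim\ve\Lambda^2\ \text{ on }A\triangle B,
\qquad\quad\text{\rm(ii)}\quad\Lambda\lesssim\Phi\ \text{ on }A.
\]
\end{lemma}

Since $t_-\le\sqrt\ve\,|c|$ on $B\cup\{t\ge0\}$, part (i) implies
\begin{equation}\label{eq:depth}
t_-\le\sqrt\ve\,|c(u)|+O(\ve\Lambda^2)\quad\text{on }S.
\end{equation}

\begin{proof}
A point with coordinates $(t,u)$ at noise strength $\ve$ has coordinates $(\ve t,\sqrt\ve u)$ at noise strength $1$. This change multiplies both sides of (i) and of (ii) by $\ve$, so we may take $\ve=1$.

(i) For $\Lambda\le1$ we have $|s|\lesssim\Lambda$ and $|\eta-\eta_z|^4\lesssim\Lambda^2$. Taylor's theorem gives
\begin{align*}
\lambda(F(\eta)-z)&=s-b(u)+sL(u)+\tfrac\lambda6\nabla^3F(\eta_z)[u,u,u]+O(\Lambda^2)\\
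&=(1+L)\,t-c+O(\Lambda^2)=(1+L)(t-c)+O(\Lambda^2).
\end{align*}
Choose $\delta\in(0,1]$ so that $1+L\ge\frac12$ when $\Lambda\le\delta$. On $A\triangle B$, one of $F-z$ and $t-c$ is negative and the other is not. For $\Lambda\le\delta$ this forces $|t-c|\lesssim\Lambda^2$. For $\Lambda>\delta$ the bound is trivial, since $|t-c|\lesssim\Lambda+\Lambda^{3/2}\lesssim\Lambda^2$.

(ii) The ratio $\Phi/\Lambda$ is continuous on $A\setminus\{(0,0)\}$. It is positive there by the second form of~\eqref{eq:phi} and the uniqueness of the closest point. As $\Lambda\to0$ in $A$, \eqref{eq:depth} gives
\[
\Phi\ge k|t|+\tfrac12u\cdot G_ku-O(\Lambda^{3/2}),
\]
so the ratio has a positive lower limit because $G_k\succ0$. The same is true as $\Lambda\to\infty$, because $\Lambda\lesssim1+|\eta|^2$ and $\Phi\sim|\eta|^2/2$. Since $A$ is closed, compactness gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
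We compare $f=he^{-kt}\gamma_k$ on $A$ with $f_0=e^{-k|t|}\gamma_k$ on $B$. By (ii), there is $\theta>0$ such that $f\lesssim e^{-2\theta\Lambda}$ on $A$ and $f_0\lesssim e^{-2\theta\Lambda}$ everywhere. On $A\cap B$, the mean value theorem gives
\[
|f-f_0|\le\max\{f,f_0\}\,|\log(f/f_0)|\lesssim e^{-2\theta\Lambda}(\ve\Lambda^2+t_-).
\]
On $A\triangle B$, part (i) gives $1\lesssim(1+\Lambda)^4/(1+y^2)$ with $y=(t-\sqrt\ve\,c)/\ve$. Absorbing all powers of $1+\Lambda$ into the exponential, we obtain at every point
\[
|\psi|\,|\ind_Af-\ind_Bf_0|\lesssim e^{-\theta\Lambda}\Big(\ve+t_-\ind_B+\frac1{1+y^2}\Big).
\]
The right side has integral $O(\ve)$, because $e^{-\theta\Lambda}=e^{-\theta|t|}e^{-\theta|u|^2}$ and
\[
\int_\R t_-\ind_B\dd t=\tfrac12\ve\,c_-^2,\qquad\int_\R\frac{\mathrm dt}{1+y^2}=\pi\ve.
\]
Therefore
\[
\langle\psi\rangle_k=\E_k\bigg[\int_0^\infty\psi\,e^{-kt}\dd t-\int_0^{\sqrt\ve\,c}\psi\,e^{-k|t|}\dd t\bigg]+O(\ve).
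\]
The last interval has length $\sqrt\ve\,|c|$. On it, $1-e^{-k|t|}\le k\sqrt\ve\,|c|$, and $|\psi|$ is bounded by a fixed polynomial in $|u|$. Removing the factor $e^{-k|t|}$ thus costs $O(\ve)$.
\end{proof}

\subsection{Vanilla IBIS and the control variate}

\begin{proof}[Proof of Proposition~\ref{prop:van}]
By~\eqref{eq:tilt}, $\E X^k=n^{k-1}C_k\langle1\rangle_k$ for $k=1,2$. Apply~\eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cv}]
Put $\chi=\ind_{|\ve s|\le ar^2}$. Where $\chi=1$ we have $h^{-1}\le e^{a|s|/2}$, so
\[
0\le\chi\,(h^{-1}-1)\lesssim\ve s^2\,(e^{as/2}+e^{-as/2}).
\]
By~\eqref{eq:tilt}, $e^{\mp as/2}e^{-2t}\gamma_2$ is a constant multiple of $e^{-kt}\gamma_k$ with $k=2\pm a/2>0$. Both matrices $G_k$ are positive definite, as $G_{2-a/2}$ is a convex combination of $G_0$ and $G_2$. Hence $\int_{t\ge0}\chi(h^{-1}-1)e^{-2t}\gamma_2=O(\ve)$. Together with~\eqref{eq:tilt}, \eqref{eq:mass}, and~\eqref{eq:negl}, this gives
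\begin{align*}
\E X_a^2&=nC_2\langle\chi\rangle_2=nC_2\big(\tfrac12+O(\ve)\big),\\
\E Y_a^2&=nC_2\int_{t\ge0}\chi h^{-1}e^{-2t}\gamma_2=nC_2\big(\tfrac12+O(\ve)\big),\\
\E X_aY_a&=nC_2\int_{A\cap\{t\ge0\}}\chi\,e^{-2t}\gamma_2=nC_2\big(\langle\ind_{t\ge0}\rangle_2+O(\ve)\big).
\end{align*}
Likewise, $\E X_a=C_1\langle\chi\rangle_1$ and $\E Y_a=C_1\int_{t\ge0}\chi e^{-t}\gamma_1$ both equal $C_1+O(\ve)$.

Set $V=nC_2/2-C_1^2$ and $d=\sqrt{\pi/2}\,C_2\,\E_2|c|$. Up to $O(\sqrt\ve)$, both variances equal $V$ and, by~\eqref{eq:mass}, the covariance equals $V-d$. Since $V=\sqrt{\pi/2}\,C_2\,\ve^{-1/2}+O(1)$, we get $\beta=-1+O(\sqrt\ve)$ and
\[
\Var X_a^{\rm CV}=\Var X_a-\frac{\cov(X_a,Y_a)^2}{\Var Y_a}=2d+O(\sqrt\ve).
\]
Dividing by $\Var X_a$ and by $(\E X_a)^2$ gives the two remaining claims.
\end{proof}

\subsection{Pecan IBIS}

\begin{proof}[Proof of Proposition~\ref{prop:pec}]
Let $T=A\cap\{u\in\BR,\ |\ve s|\le\omega\}$. We first show that $t>-\sqrt\ve\,x_0$ on $T$. Points of $T$ with $t<0$ satisfy $-\omega\le\ve s\le O(\ve)$ and $\sqrt\ve u=O(\sqrt\ve)$. As $\ve\downarrow0$, the corresponding $\eta$ stay bounded and accumulate only on the segment $\eta_z-[0,\omega]\,e_z/r$. The event is closed, so by~\eqref{eq:omega} they accumulate only at $\eta_z$. Thus $\ve\Lambda\to0$ uniformly over these points. Now~\eqref{eq:depth} gives $\Lambda\le O(1)+o(1)\Lambda$, hence $\Lambda=O(1)$, and then $t_-\le\sqrt\ve\,|c|+O(\ve)<\sqrt\ve\,x_0$.

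By~\eqref{eq:g}, the proposal density is therefore positive on $T$. Let $\psi=j$ on $\{u\in\BR,\ t>-\sqrt\ve\,x_0\}$ and $\psi=0$ elsewhere. This function is bounded uniformly in $\ve$ and equals $j$ on $T$. With $Z=\int_{\BR}\gamma_1$, we obtain from~\eqref{eq:negl}
\[
Z\,\E_RJ_\omega=\langle\ind_T\rangle_1=\langle\ind_{\BR}\rangle_1+O(\ve),\qquad
Z\,\E_RJ_\omega^2=\langle\ind_Th\psi\rangle_1=\langle\psi\rangle_1+O(\ve).
\]
Apply~\eqref{eq:layer}. Since $c$ is odd and $\BR$ is symmetric, $\E_RJ_\omega=1+O(\ve)$, and by~\eqref{eq:j},
\[
\E_RJ_\omega^2=\E_R\bigg[\frac{1-\sqrt\ve\,c_+}{1-\alpha\sqrt\ve}
+\sqrt\ve\int_0^{c_-}\frac{e^{\sqrt\ve x}}{\alpha g(x)}\dd x\bigg]+O(\ve)
=1+\kappa\sqrt\ve+O(\ve).
\]
Finally, integrating $\alpha g+1/(\alpha g)\ge2$ over $(0,c_-)$ and averaging gives $\alpha+D_g/\alpha\ge2m_R$. Hence $\kappa\ge\frac12(\alpha+D_g/\alpha)\ge\alpha/2$.
\end{proof}

\section{Proofs of the KL asymptotics}\label{app:kl}
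By~\eqref{eq:target} and~\eqref{eq:mass}, $\E_{\pi_{\ve,z}}[\psi]=\langle\psi\rangle_1+O(\ve)$ for every tame $\psi$.

\begin{proof}[Proof of Proposition~\ref{prop:klvan}]
We have $\rho=X/\E X$, so $\log\rho=\log(n/\E X)-s$ on $A$, where $\E X=C_1+O(\ve)$. Apply~\eqref{eq:layer} to $\psi=s^i=(t+b)^i$ for $i=1,2$. The layer term is $\sqrt\ve\,\E_1[c\,b^i]+O(\ve)$, which is $O(\ve)$ because $c\,b^i$ is odd. Up to $O(\ve)$, the first two moments of $s$ under $\pi_{\ve,z}$ are thus those of $t+b(u)$ with independent $t\sim\operatorname{Exp}(1)$ and $u\sim\gamma_1$. This variable has mean $1-\frac12\tr M$ and variance $1+\frac12\tr(M^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:klpec}]
By~\eqref{eq:depth}, $t_-/\sqrt\ve\lesssim(1+\Lambda)^2$ on $S$. The growth condition on $\log g$ therefore makes $\log j$ tame. On $A$ we have $\rho=hj/\langle1\rangle_1$, so
\[
\log\rho-\log j=-\frac{\ve s^2}{2r^2}-\log\langle1\rangle_1,
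\]
which is negligible. For $i=1,2$, \eqref{eq:layer} and~\eqref{eq:j} now give
\begin{align*}
\E_{\pi_{\ve,z}}[(\log\rho)^i]
&=\E_1\bigg[\Big(\log\frac1{1-\alpha\sqrt\ve}\Big)^i(1-\sqrt\ve\,c_+)
+\sqrt\ve\int_0^{c_-}\big(\ell(x)+\sqrt\ve x\big)^i\dd x\bigg]+O(\ve)\\
&=(\alpha\sqrt\ve)^i+\sqrt\ve\;\E_1\int_0^{c_-}\ell(x)^i\dd x+O(\ve).
\end{align*}
The case $i=1$ is the divergence. Its square is $O(\ve)$, so the case $i=2$ gives the variance.
\end{proof}

\end{document}
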